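\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{braket}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\head}{\mathrm{head}}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Tight Quantum Query Bounds for Laplacian Solving\\ in the Euclidean and $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
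\maketitle

\begin{abstract}
Apers and de Wolf gave a quantum algorithm that solves a Laplacian system on $n$ nodes and $m$ edges in time $\tO(\sqrt{mn}/\epsilon)$, where $\epsilon$ is the error in the energy norm.
For relative error $\delta$ in the Euclidean norm their bound becomes $\tO(\sqrt{mn\kappa}/\delta)$, so the speedup is lost when the condition number $\kappa$ is large.
We determine how far this can be improved in the worst case.
For adjacency-list access, polynomially bounded integer weights, a known right-hand side and $\delta \leq 10^{-3}$, the quantum query complexity of outputting a classical solution is $\widetilde\Theta(\min\{m,\, n m^{1/4}/\sqrt{\delta}\})$.
At constant error there is thus no speedup in the worst case up to $m = n^{4/3}$, while $\tO(n^{3/2})$ queries always suffice, whatever the condition number.
At $m = \Theta(n^{4/3})$ the lower bound holds even for unweighted graphs.
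More generally, for the $\ell_p$ norm and maximum degree $\Delta$ the complexity is $\widetilde\Theta(\min\{m,\, \sqrt{mn/\delta}\,(\Delta n/m)^{1/(2p)}\})$.
The upper bound counts queries only.
It combines random boundary sets, the maximum principle, and a solution to the dual adversary bound built from electrical flows.
\end{abstract}

\section{Introduction and Summary}

Solving a Laplacian system $Lx = b$ means finding the potentials $x$ that the currents $b$ induce in an electrical network.
Fast solvers usually measure their error in the energy norm $\|v\|_L = \sqrt{v^T L v}$.
If one wants the potentials themselves, it is more natural to ask for a small error in the Euclidean or the maximum norm.
Classically the distinction hardly matters.
The solver of Spielman and Teng~\cite{ST} takes time $\tO(m \log(1/\epsilon))$, so a change of norm costs only a logarithmic factor.

For quantum algorithms it does matter.
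Apers and de Wolf~\cite{AdW} construct a spectral sparsifier in time $\tO(\sqrt{mn}/\epsilon)$, and obtain from it a classical description of a solution with relative error $\epsilon$ in the energy norm.
They observe~\cite[Section~7.2]{AdW} that Euclidean error $\delta$ then costs $\tO(\sqrt{mn\kappa}/\delta)$, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue of $L$.
This is no better than reading the graph once $\kappa \geq m/n$, and even unweighted graphs can have $\kappa = \Theta(n^3)$.
As a possible remedy, they ask for a solver with polylogarithmic dependence on the error.
They also ask for tight lower bounds for the applications of their sparsifier.

We settle the query complexity of this problem.
The suggested remedy is impossible, but the polynomial dependence on $\kappa$ can be removed nonetheless.
What takes its place is the ratio between the maximum degree and the average degree, and we show that this ratio cannot be avoided.

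\subsection{Main Result and Consequences}

In \emph{$\ell_p$ Laplacian solving}, for $1 \leq p \leq \infty$, we have adjacency-list access to a connected simple graph $G$.
It has at most $n$ nodes, at most $m$ edges, at most $\Delta$ neighbors per node, and weights in $\{1,\dots,W\}$.
We take $m/n \leq \Delta \leq n$.
A vector $b$ with zero sum is given explicitly.
With probability at least $2/3$ we must output a classical vector $\tilde x$ such that
\[
\|\tilde x - x\|_p \leq \delta \|x\|_p, \qquad \text{where } x = L^+ b .
\]
The complexity of this problem is described by the quantity
\[
Q = \min\bigg\{ m,\ \sqrt{\frac{mn}{\delta}} \Big(\frac{\Delta n}{m}\Big)^{\frac{1}{2p}} \bigg\}.
\]

\begin{theorem}[Quantum lower bound] \label{thm:lower}
Let $m \geq 16n$, $0 < \delta \leq 10^{-3}$ and $W \geq n^3$.
Every quantum algorithm for $\ell_p$ Laplacian solving makes $\Omega(Q)$ queries.
The implied constant is absolute, and the bound holds even if the edge set is known and only the weights are hidden.
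\end{theorem}

\begin{theorem}[Quantum query algorithm] \label{thm:upper}
For $0 < \delta \leq 1$ there is a quantum algorithm for $\ell_p$ Laplacian solving that makes $Q \cdot \polylog(nW)$ queries.
\end{theorem}

\noindent
Theorem~\ref{thm:upper} makes no claim about the number of gates, whereas the solver in~\cite{AdW} is also time-efficient.
Table~\ref{table:cases} lists the main special cases.

\begin{table}[ht]
\centering
\def\arraystretch{1.5}
\begin{tabular}{|c|c|c|}
\hline
Norm & Arbitrary degrees ($\Delta = n$) & $\Delta = O(m/n)$, e.g.\ dense graphs \\ \hline
$\ell_1$ & $n^{3/2}/\sqrt{\delta}$ & $\sqrt{mn/\delta}$ \\ \hline
$\ell_2$ & $n\, m^{1/4}/\sqrt{\delta}$ & $\sqrt{mn/\delta}$ \\ \hline
$\ell_\infty$ & $\sqrt{mn/\delta}$ & $\sqrt{mn/\delta}$ \\ \hline
\end{tabular}
\caption{Quantum query complexity of Laplacian solving in the parameter range of Theorem~\ref{thm:lower}, up to factors $\polylog(nW)$. Every entry is capped at $m$.}
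\label{table:cases}
\end{table}

For small constant Euclidean error, a worst-case quantum speedup therefore begins at $m = n^{4/3}$, up to logarithmic factors.
For $m = n^{1+\gamma}$ with $0<\gamma<1$, the problem is polynomially harder than constructing a spectral sparsifier with constant error.
For $\delta \leq n/m$, Theorem~\ref{thm:lower} gives $\Omega(m)$ on graphs whose condition number is polynomial in $n$.
This rules out a solver with $\tO(\sqrt{mn}) \polylog(1/\epsilon)$ queries, also in the energy norm.

At the threshold we do not need weights.

\begin{theorem}[No speedup on an unweighted family] \label{thm:unweighted}
For infinitely many $n$ there is a family of unweighted $n$-node graphs with $m = \Theta(n^{4/3})$ and $\kappa = O(n^{2/3})$ on which $\ell_2$ Laplacian solving with $\delta = 1/10$ requires $\Omega(m)$ quantum queries.
In particular, any upper bound of the form $\tO(\sqrt{mn}\,\kappa^a)$ at this error must have $a \geq 1/4$.
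\end{theorem}

\subsection{Quantum Algorithm}

The obstacle to a small error in the potentials is accumulation.
A potential is a sum of many local differences along a path, and the errors in these differences add up.
We deal with this by \emph{random pinning}.
We choose random sets $S_0 \subseteq S_1 \subseteq \dots \subseteq S_I = V$, with $I$ logarithmic.
Once the potentials on $S_i$ have been estimated, we fix them as boundary values and estimate the potentials on $S_{i+1} \setminus S_i$.
By the maximum principle, an error on the boundary is never amplified, so only $I$ errors add up.
Moreover, the electrical flows from the new nodes to the old ones have total length $\tO(n)$.
At the early levels there are a few long flows, and at the late levels there are many short ones.

We turn this bound on the flows into a query bound without running an iterative solver.
If $A$ and $A'$ are the matrices of two inputs, then $A^{-1} - A'^{-1} = A^{-1}(A'-A)A'^{-1}$.
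This writes the difference of two solutions as a sum over the edges on which the inputs differ.
Each term is the product of a factor that depends on the first input and a factor that depends on the second.
This is the form required by the dual adversary bound for state generation~\cite{LMRSS}.
We use it to put all new potentials simultaneously into the phases of a product state.
Most of the work lies in bounding the two factors when the endpoints of the edges are hidden in unordered lists.

\subsection{Matching Lower Bound}

The hard graphs have a few \emph{centers} of high degree and many \emph{leaves}, which are adjacent only to centers.
The centers have potential close to $\pm1$.
The potential of a leaf is of order $1/t$, and it reveals whether $t$ or $t+1$ of its edges have a large weight.
When the centers are few the solution has small norm, so a relative error $\delta$ forces an error far below $\delta$ on most leaves.
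The algorithm must then solve $\Omega(n)$ exact counting problems, and an adversary argument shows that their costs add.

\subsection{Prior Work}

The closest result is the solver of Apers and de Wolf~\cite{AdW}, whose sparsification algorithm we use as a subroutine.
We know of no earlier sublinear bound for Euclidean error that holds for badly conditioned graphs.
Nor do we know of an earlier lower bound separating this problem from sparsification at constant error.
Tight bounds for some cut problems appear in~\cite{AL,LRL}.

For the different task of preparing the quantum state $\ket{x}$, the complexity of solving $s$-sparse systems in large dimension is $\Theta(\kappa\sqrt{s}\log(1/\epsilon))$~\cite{BHK}.
This remains true for positive definite matrices when $s \geq 4$~\cite{DF}.
Classically, Andoni, Krauthgamer and Pogrow~\cite{AKP} estimate single coordinates of the solution in sublinear time on well-conditioned graphs.
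Entrywise guarantees in almost-linear classical time are studied in~\cite{FGY}.

Several of our ingredients have precedents.
Durfee, Gao, Goranci and Peng~\cite{DGGP} use random terminals to shorten random walks, and Schild, Rao and Srivastava~\cite{SRS} bound the average length of electrical flows.
Expander decompositions are used to sketch Laplacian quadratic forms in~\cite{ACKQWZ,JS}.
Reading a vector from the phases of a product state is the idea of Jordan's gradient algorithm~\cite{Jordan}, which was applied to multivariate estimation in~\cite{vA,CHJ}.
Van Apeldoorn, Gribling and Nieuwboer~\cite{AGN} approximate a sum by finding its large terms and estimating the rest, and this idea is the source of our dependence $1/\sqrt\delta$.
The lower bound for a single counting problem is due to Nayak and Wu~\cite{NW}, and we use the method of Ambainis~\cite{Amb} to handle many at once.
Decoding many counting problems from one approximate solution also underlies the lower bounds for matrix scaling in~\cite{GN}.

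\subsection{Open Questions}

\begin{itemize}
\item
Can the bound of Theorem~\ref{thm:upper} be achieved in time, in the QRAM model of~\cite{AdW}?
\item
Does it extend to symmetric diagonally dominant matrices?
There the diagonal excess of a row acts as an edge to the ground, but its weight is not available through a single query.
\item
Can the factors $\log W$ be removed?
\end{itemize}

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model and prepares the quantum tools.
Section~\ref{sec:solver} proves Theorem~\ref{thm:upper}, assuming a routine for a single pinned problem.
That routine is constructed in Section~\ref{sec:pinned}.
Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:unweighted}.

\section{Preliminaries} \label{sec:prelim}

From here on $\tO(\cdot)$ hides factors $\polylog(nW)$, and logarithms have base $2$.
We write $\chi_u$ for a standard basis vector and $\one$ for the all-ones vector.

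\subsection{Computational Model and Quantum Algorithms}

An algorithm may query the number $d_u$ of neighbors of a node $u$.
It may also query a \emph{slot} $s = (u,i)$ with $1 \leq i \leq d_u$, whose content $G_s$ is the $i$-th neighbor $v$ of $u$ together with the weight $w_{uv}$.
The lists are in arbitrary order, and queries can be made in superposition.
Our algorithm begins by reading all degrees.
After that, the input is a string over a finite alphabet, indexed by the slots.

We use three known results.
The first is repeated Grover search: if at most $K \geq 1$ out of $N$ slots are marked, then all of them can be found with $\tO(\sqrt{NK})$ queries (see~\cite[Claim~2]{AdW}).
The second is sparsification.

\begin{theorem}[{\cite[Theorem~1]{AdW}}] \label{thm:adw}
Given adjacency-list access to a graph with nonnegative weights and Laplacian $L$, one can find with high probability, using $\tO(\sqrt{mn}/\epsilon)$ queries, a weighted graph $H$ such that $(1-\epsilon)L \preceq L_H \preceq (1+\epsilon)L$.
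\end{theorem}

\noindent
For $\epsilon < \sqrt{n/m}$ this holds by reading the graph.
We call a set of edges \emph{recognizable} if membership is a known function of the endpoints and the weight of an edge.
Theorem~\ref{thm:adw} applies to any recognizable set, by treating all other weights as zero.
Its failure probability can be reduced by repeating it and keeping an output that is spectrally close to most of the others, which changes $\epsilon$ by a constant factor.
We make only $\tO(1)$ calls to quantum subroutines.
We amplify them so that with probability $0.9$ all of them succeed, and we assume this in what follows.

The third result is due to Lee, Mittal, Reichardt, \v{S}palek and Szegedy.

\begin{theorem}[{\cite[Theorem~4.1]{LMRSS}}] \label{thm:lmrss}
Let $\cD$ be a finite set of strings, let $\ket{\psi_G}$ be a unit vector for each $G \in \cD$, and let $K \geq 1$.
Suppose that there are complex vectors $\lambda_{G,s}, \rho_{G,s}$ such that for all $G,G' \in \cD$,
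\[
1 - \braket{\psi_G|\psi_{G'}} = \sum_{s:\,G_s \neq G'_s} \langle \lambda_{G,s}, \rho_{G',s} \rangle, \qquad
\sum_s \|\lambda_{G,s}\|^2 \leq K, \qquad \sum_s \|\rho_{G,s}\|^2 \leq K .
\]
Then, on input $G \in \cD$, the state $\ket{\psi_G}$ can be prepared to trace distance $1/100$ with $O(K)$ queries.
\end{theorem}

\subsection{Estimating a Vector from a Factorization}

\begin{definition}
Let $F$ be a finite set and let $c$ be uniform in $\{\pm1\}^F$.
A family of real matrices $M^c$, indexed by $\cD \times \cD$, has \emph{cost} at most $\sqrt{K_1K_2}$ if there are real \emph{left vectors} $\lambda^c_{G,s}$ and \emph{right vectors} $\rho^c_{G,s}$ such that for all $G,G' \in \cD$,
\[
M^c(G,G') = \sum_{s:\,G_s \neq G'_s} \langle \lambda^c_{G,s}, \rho^c_{G',s}\rangle, \qquad
\Exp_c \sum_s \|\lambda^c_{G,s}\|^2 \leq K_1, \qquad
\Exp_c \sum_s \|\rho^c_{G,s}\|^2 \leq K_2 .
\]
\end{definition}

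\noindent
By rescaling we can make $K_1 = K_2$.
Taking direct sums then shows that cost is subadditive.

\begin{lemma} \label{lem:estimate}
For $G \in \cD$ let $z_G \in \real^F$ satisfy $\|z_G\|_\infty \leq \theta_0$.
Suppose that $M^c(G,G') = \langle c, z_G - z_{G'}\rangle$ has cost at most $K$.
Then for $0<\zeta \leq \theta_0$ we can estimate all entries of $z_G$ to within $\zeta$, with failure probability $\beta$, using $O\big((1+K/\zeta) \polylog(2\theta_0|F|/(\zeta\beta))\big)$ queries.
\end{lemma}
\begin{proof}
Suppose that we know $\hat z$ with $\|\hat z - z_G\|_\infty \leq \theta$, where $\theta \geq \zeta$.
It suffices to show how to halve $\theta$.
Consider the state
\[
\ket{\psi_G} = 2^{-|F|/2} \sum_c \exp\Big(\frac{i \langle c, z_G - \hat z\rangle}{2\theta}\Big) \ket{c}.
\]
It satisfies
\[
1 - \braket{\psi_G|\psi_{G'}}
= \Exp_c \int_0^1 \frac{i M^c(G,G')}{2\theta} \exp\Big(\frac{i\tau \langle c, z_{G'} - z_G\rangle}{2\theta}\Big)\, d\tau .
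\]
In Theorem~\ref{thm:lmrss}, take $\lambda_{G,s}$ to be the function $(c,\tau) \mapsto (2\theta)^{-1/2} \exp(i\tau\langle c,z_G\rangle/(2\theta))\, \lambda^c_{G,s}$.
Take $\rho_{G,s}$ to be $i$ times the same function with $\rho^c_{G,s}$ in place of $\lambda^c_{G,s}$.
These finitely many functions span a finite-dimensional subspace of $L^2$, and their squared norms sum to at most $K/(2\theta)$ on each side.
So $O(1+K/\theta)$ queries prepare $\ket{\psi_G}$ to trace distance $1/100$.

The state $\ket{\psi_G}$ is a product of qubits, and qubit $f$ has relative phase $(z_G(f) - \hat z(f))/\theta \in [-1,1]$.
Measuring logarithmically many copies gives the sines of all these phases to within $1/10$.
This determines the phases to within $1/2$.
\end{proof}

\begin{corollary} \label{cor:bins}
Suppose that each of $N$ slots determines, as a known function of its index and content, one of $n$ bins and a real value.
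If the absolute values sum to at most $K$, where $K \geq 1$ and $\log K = \tO(1)$, then the sum of the values in every bin can be estimated to within $1$ using $\tO(\sqrt{NK})$ queries.
\end{corollary}
\begin{proof}
First find the at most $K$ slots whose value exceeds $1$ in absolute value.
Let $z_G$ be the vector of bin sums of the remaining values.
Then $\langle c, z_G\rangle = \sum_s v^c_s(G_s)$, where $\sum_s v^c_s(G_s)^2 \leq K$.
Hence
\[
\langle c, z_G - z_{G'}\rangle = \sum_{s:\,G_s \neq G'_s} v^c_s(G_s)\cdot 1 \;- \sum_{s:\,G_s \neq G'_s} 1 \cdot v^c_s(G'_s)
\]
has cost at most $2\sqrt{NK}$, and Lemma~\ref{lem:estimate} applies.
\end{proof}

\subsection{Graphs and Grounded Laplacians}

The Laplacian of $G = (V,E,w)$ acts as $(Ly)_u = \sum_v w_{uv}(y_u - y_v)$.
For $U \subseteq V$ we write $L_U$ for the Laplacian of the subgraph induced on $U$.
We use the maximum principle in the following standard form.

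\begin{fact} \label{fact:max}
Let $g \in \real^U$ be nonnegative, and positive somewhere on each component of the subgraph induced on $U$.
Then $A = L_U + \diag(g)$ and its principal submatrices are invertible, with entrywise nonnegative inverses.
Since $A\one = g$, an entrywise bound $|Ae| \leq \theta g$ implies $\|e\|_\infty \leq \theta$.
\end{fact}

The random walk on $G$ moves from $u$ to $v$ with probability proportional to $w_{uv}$.
For a nonempty set $S$, let $q^S_f(u)$ be the probability that the walk started at $f$ visits $u$ strictly before it first enters $S$.
Thus $q^S_f(f) = 1$ for $f \notin S$, and $q^S_f(u) = 0$ if $f$ or $u$ lies in $S$.

\section{Quantum Solver by Random Pinning} \label{sec:solver}

The quantity $Q$ is nondecreasing in $n$, $m$ and $\Delta$, so we let these denote the actual parameters of the input.
We assume $b \neq 0$.
We also assume $\delta \geq 1/n$, since otherwise $Q = m$ and we can read the graph.

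The solver maintains a vector $y$ and a number $\eta$ with $\|y - x\|_\infty \leq \eta$.
Each \emph{round} halves $\eta$.
We first describe one round, rescaling $b$, $x$ and $y$ so that $\eta = 1$.

\subsection{Choosing the Pinned Sets}

Let $D(u)$ be the least power of two that is at least $d_u$.
Let $Y(u)$ be the least power of two that is at least $1 + |y_u|$, with $y$ taken at the start of the round.
This defines \emph{degree classes} $V_D = \{u \mid D(u) = D\}$ and \emph{value classes} $X_Y = \{u \mid Y(u) = Y\}$.
We only consider nonempty classes, and we let $C$ be their total number.
We will see that $C = \tO(1)$.
Set
\begin{equation} \label{eq:budget}
m_Y = \min\{m, \Delta|X_Y|\}, \qquad B = \sqrt{mn} + \max_Y \sqrt{nY m_Y}.
\end{equation}
The lists of the nodes in $X_Y$ contain at most $2m_Y$ slots.
The round will use $\tO(B)$ queries.

We give every class the same share of a probability distribution on $V$:
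\[
\pi_u = \frac1C \bigg(\frac{1}{|V_{D(u)}|} + \frac{1}{|X_{Y(u)}|}\bigg).
\]
Each node $u$ draws an independent exponential random time $\tau_u$ with rate $\pi_u$.
For an arbitrary node $v_0$ we set
\[
S_0 = \{v_0\}, \qquad S_i = \{v_0\} \cup \{u \mid \tau_u \leq 2^i\} \quad (i \geq 1), \qquad F_i = S_{i+1} \setminus S_i .
\]
Let $I = \lceil 3\log(nW)\rceil$.
Since $\pi_u \geq 1/n^2$, we have $S_I = V$ except with probability $n\exp(-nW^3)$.
The next lemma says that the walks from $F_i$ to $S_i$ together visit a typical node only a constant number of times, counting each walk at most once.

\begin{lemma} \label{lem:pinning}
Let $\Psi(S,F) = \sum_{f \in F}\sum_u \pi_u q^S_f(u)$.
Then $\Exp \Psi(S_i,F_i) \leq 2$ for every $i \geq 0$.
\end{lemma}
\begin{proof}
For $i = 0$ we have $\Psi \leq |F_0|$ and $\Exp|F_0| \leq 2$.
Let $i \geq 1$.
Given $S_i$, a node $f \notin S_i$ lies in $F_i$ with probability at most $2^i\pi_f$.
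It therefore suffices to show that $\Exp \sum_u \pi_u q_f^{S_i}(u) \leq 2^{-i}$ for every $f$.

Fix a trajectory of the walk from $f$, and list its distinct nodes $u_1 = f, u_2, \dots$ in order of first visit.
The node $u_k$ is visited before $S_i$ only if none of $u_1,\dots,u_k$ lies in $S_i$.
The expected $\pi$-mass visited before $S_i$ is hence at most
\[
\sum_k \pi_{u_k} \exp\big(-2^i(\pi_{u_1} + \dots + \pi_{u_k})\big) \leq \int_0^\infty \exp(-2^i \tau)\, d\tau = 2^{-i}. \qedhere
\]
\end{proof}

\subsection{A Single Step} \label{sec:step}

Let $x^*$ be the translate of $x$ by a constant that agrees with $y$ at $v_0$.
Write $e = x^* - y$ for the error of the current $y$, and let $\zeta = 1/(16I)$.
The round consists of steps $i = 0,\dots,I-1$, and step $i$ changes $y$ only on $F_i$.
Before step $i$ we maintain the invariant
\begin{equation} \label{eq:invariant}
|e_u| \leq 2 \ \text{ for all } u \in V, \qquad |e_u| \leq 4i\zeta \ \text{ for all } u \in S_i .
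\end{equation}
It holds for $i=0$.
It also implies that no entry of $y$ has moved by more than $4$, so that $|y_u| \leq 4Y(u)$ throughout the round.

Fix a step, and write $S = S_i$, $F = F_i$ and $U = V \setminus S$.
The edges between $U$ and $S$ enter the problem through the numbers
\[
g_u = \sum_{v \in S} w_{uv}, \qquad j_u = \sum_{v \in S} w_{uv}(y_u - y_v) \qquad (u \in U).
\]

\begin{lemma} \label{lem:boundary}
With $\tO(B)$ queries we can find $\hat g$ and $\hat\jmath$ such that $g_u \leq \hat g_u \leq (1+\zeta)g_u$ and $|\hat\jmath_u - j_u| \leq \zeta \hat g_u$ for all $u \in U$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:adw} with $\epsilon = \zeta/3$ to the edges between $U$ and $S$.
Let $\hat g_u$ be the weighted degree of $u$ in the sparsifier, divided by $1-\epsilon$.

Next fix $Y$, and consider the edges $uv$ with $u \in U$, $v \in S$ and $\max\{Y(u),Y(v)\} = Y$.
Represent such an edge by its slot at $u$ if $u \in X_Y$, and by its slot at $v$ otherwise.
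Give this slot the bin $u$ and the value $C w_{uv}(y_u - y_v)/(\zeta\hat g_u)$, and give all other slots the value $0$.
Only the at most $2m_Y$ slots of $X_Y$ are involved, and the absolute values sum to at most $8CnY/\zeta$.
Corollary~\ref{cor:bins} thus gives the contribution of these edges to every $j_u$ to within $\zeta\hat g_u/C$, using $\tO(\sqrt{nYm_Y})$ queries.
Now sum over $Y$.
\end{proof}

With $y$, $\hat g$ and $\hat\jmath$ fixed, we define the \emph{pinned problem}
\begin{equation} \label{eq:pinned}
A_G = L_U + \diag(\hat g), \qquad z_G = A_G^{-1}(b - \hat\jmath - L_U y),
\end{equation}
where all vectors are restricted to $U$.
Its solution is close to the correction that we need.

\begin{lemma} \label{lem:stable}
For all $u \in U$ we have $|z_G(u) - e_u| \leq (4i+3)\zeta$.
In particular, $\|z_G\|_\infty \leq 3$.
\end{lemma}
\begin{proof}
Row $u$ of $Lx^* = b$ reads $(L_U e)_u + g_ue_u = b_u - j_u - (L_Uy)_u + \sum_{v \in S} w_{uv}e_v$.
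Therefore
\[
\big(A_G(e - z_G)\big)_u = (\hat g_u - g_u)e_u + (\hat\jmath_u - j_u) + \sum_{v \in S} w_{uv}e_v .
\]
By~\eqref{eq:invariant} and Lemma~\ref{lem:boundary}, the right side is at most $(2\zeta + \zeta + 4i\zeta)\hat g_u$ in absolute value.
Now apply Fact~\ref{fact:max}.
\end{proof}

In Section~\ref{sec:pinned} we prove the following.

\begin{proposition} \label{prop:pinned}
In the setting above, suppose that $C = \tO(1)$ and that $\Psi(S,F) \leq \Xi$ for a known bound $\Xi = \tO(1)$.
Then with $\tO(B)$ queries we can find $\hat z$ such that $|\hat z(f) - z_G(f)| \leq \zeta$ for all $f \in F$.
\end{proposition}

\noindent
We finish the step by adding $\hat z$ to $y$ on $F$.
By Lemma~\ref{lem:stable}, the invariant~\eqref{eq:invariant} then holds for $i+1$.

\subsection{The Full Algorithm}

\begin{algorithm}[H]
\caption{$\tilde x = \mathbf{PinnedSolve}(G,b,p,\delta)$} \label{alg:solve}
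\begin{algorithmic}[1]
\State let $y = 0$ and $\eta = n\|b\|_1$
\While{$n^{1/p}\eta > (\delta/2)\|y\|_p$}
\State working in units of $\eta$, form the classes and draw $S_0 \subseteq \dots \subseteq S_I$
\For{$i = 0,\dots,I-1$}
\State estimate the boundary terms $\hat g, \hat\jmath$ of $S_i$ (Lemma~\ref{lem:boundary})
\State estimate $z_G$ on $F_i$ (Proposition~\ref{prop:pinned}) and add the estimate to $y$
\EndFor
\State subtract from $y$ its mean, and halve $\eta$
\EndWhile
\State return $y$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We start with correctness.
No edge carries a current larger than $\|b\|_1$, all weights are at least $1$, and $x$ has mean zero.
So $\|y - x\|_\infty \leq \eta$ holds initially.
After the last step of a round we have $\|y - x^*\|_\infty \leq \eta/4$, and subtracting the mean gives $\|y - x\|_\infty \leq \eta/2$.
On termination,
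\[
\|y - x\|_p \leq n^{1/p}\eta \leq \frac\delta2\|y\|_p \leq \frac\delta2\|x\|_p + \frac12\|y-x\|_p,
\]
and hence $\|y-x\|_p \leq \delta\|x\|_p$.

Next we bound the number of queries.
Since $\|y\|_p \geq \|x\|_p - n^{1/p}\eta$, a round is executed only if
\begin{equation} \label{eq:active}
\|x\|_p < 3n^{1/p}\eta/\delta .
\end{equation}
We also have $\|b\|_1 \leq 4mW\|x\|_\infty$, so the number of rounds is at most a known $T = O(\log(nW))$.
By~\eqref{eq:active} every $Y(u)$ is $O(n/\delta)$, so $C = O(\log n)$.

If $Y \geq 8$, then every $u \in X_Y$ has $|x_u| \geq (Y/2-2)\eta \geq Y\eta/4$.
Together with~\eqref{eq:active} this gives $Y|X_Y|^{1/p} \leq 12n^{1/p}/\delta$.
The same inequality is trivial for $Y < 8$.
It follows that
\[
Ym_Y \leq Y m^{1-1/p}(\Delta|X_Y|)^{1/p} \leq \frac{12m}{\delta}\Big(\frac{\Delta n}{m}\Big)^{1/p}.
\]
So $B = O(\sqrt{mn/\delta}\,(\Delta n/m)^{1/(2p)})$ in every round.
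If this bound exceeds $m$, we read the graph instead.

Finally we bound the failure probability.
By Lemma~\ref{lem:pinning} and Markov's inequality, with probability at least $0.9$ all the at most $TI$ steps satisfy $\Psi \leq \Xi = 20TI$.
The quantum subroutines all succeed with probability at least $0.9$, and the event $S_I \neq V$ is negligible once $n$ exceeds a constant.
We stop any run that exceeds the query bound.
The success probability is then at least $2/3$.
\end{proof}

\section{Quantum Algorithm for the Pinned Problem} \label{sec:pinned}

In this section we prove Proposition~\ref{prop:pinned}.
All edges considered here have both endpoints in $U$.
For $f \in U$ let $\phi^f = A_G^{-1}\chi_f \geq 0$.
This is the potential of a unit current from $f$ to the boundary.

\subsection{Two Bounds on Electrical Flows}

\begin{lemma} \label{lem:flows}
Let $f \in U$.
\begin{enumerate}
\item[(i)]
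For every $u \in U$ we have $\sum_{v \in U} w_{uv}|\phi^f_u - \phi^f_v| \leq 2q^S_f(u)$.
\item[(ii)]
Let $0 \leq \theta_1 \leq \theta_2$ and $\psi = \min\{\theta_2,\max\{\theta_1,\phi^f\}\}$.
Then $\psi^T L_U \psi \leq \theta_2 - \theta_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the walk on $U$ that moves from $v$ to $v'$ with probability $w_{vv'}/(A_G)_{vv}$ and is killed otherwise.
Let $q$ be the probability that it visits $u$ when started at $f$.
Since $\hat g \geq g$, no path inside $U$ is more likely for this walk than for the walk on $G$, so $q \leq q_f^S(u)$.
The function $\phi^u$ is harmonic for the killed walk away from $u$.
Hence it is maximal at $u$, and $\phi^f_u = \phi^u_f = q\phi^u_u$.

The function $\phi^f - q\phi^u$ thus vanishes at $u$, and its image under $A_G$ is nonnegative away from $u$.
By Fact~\ref{fact:max} it is nonnegative.
So $\phi^f_u - \phi^f_v \leq q(\phi^u_u - \phi^u_v)$ for all $v$, and the right side is nonnegative.
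The current leaving $u$ is therefore
\[
\hat g_u\phi^f_u + \sum_v w_{uv}\max\{0,\phi^f_u - \phi^f_v\} \leq q\,(A_G\phi^u)_u = q .
\]
The current entering $u$ along edges is no larger, because $(A_G\phi^f)_u \geq 0$.
This proves (i).

Truncation is monotone and does not increase differences, so $\psi^TL_U\psi \leq \psi^TL_U\phi^f$.
Since $\psi - \theta_1\one$ and $\phi^f$ are nonnegative, this is at most $(\psi - \theta_1\one)^TA_G\phi^f = \psi_f - \theta_1 \leq \theta_2 - \theta_1$.
This proves~(ii).
\end{proof}

\subsection{Moving the Flows from Edges to Nodes}

The factorization will evaluate the potentials of one input on the edges of another.
For this we need to describe the flows by numbers attached to the nodes.
We obtain these from a standard expander decomposition, applied to sparsifiers.

\begin{lemma} \label{lem:parts}
Let $E'$ be a recognizable set of edges.
With $\tO(\sqrt{mn})$ queries we can find partitions $\cP_1,\dots,\cP_R$ of $U$, where $R = O(\log(nW))$, and node weights $\omega_1,\dots,\omega_R \geq 0$ that vanish outside the endpoints of $E'$, such that the following hold.
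\begin{enumerate}
\item[(a)]
Every edge $uv \in E'$ lies inside a part of some $\cP_r$.
If $r(u,v)$ denotes the first such $r$, then for all $u$ and $r$ the edges $uv \in E'$ with $r(u,v) = r$ have total weight at most $\omega_r(u)$.
\item[(b)]
Let $\psi \in \real^U$, $r \leq R$ and $k \in \{1,2\}$.
If $\mu_P$ is an $\omega_r$-weighted median of $\psi$ on $P$, then
\[
\sum_{P \in \cP_r}\sum_{u \in P} \omega_r(u)|\psi_u - \mu_P|^k \leq O(\log^2 n)\sum_{uv \in E'} w_{uv}|\psi_u - \psi_v|^k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_1 = E'$ and $\Phi = 1/(12\log n)$.
Given a recognizable set $E_r$ with Laplacian $L_r$, use Theorem~\ref{thm:adw} to find $H$ with $L_r \preceq L_H \preceq 3L_r$.
Let $\omega_r$ be the weighted degrees of $H$.
Start from the partition $\{U\}$.
As long as some part can be split into $P_1$ and $P_2$ with $w_H(P_1,P_2) < \Phi\min\{\omega_r(P_1),\omega_r(P_2)\}$, split it.
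This requires no queries.
Let $\cP_r$ be the final partition, and let $E_{r+1}$ consist of the edges of $E_r$ between different parts.

Charge each split to the side with fewer nodes.
Every node is charged at most $\log n$ times, so the weight of $H$ between different parts is at most $\Phi\,\omega_r(U)\log n \leq w(E_r)/2$.
Cuts in $H$ dominate those in $E_r$, and hence $w(E_{r+1}) \leq w(E_r)/2$.
The weights are integers, so no edge remains after $O(\log(mW))$ iterations.
An edge with $r(u,v) = r$ belongs to $E_r$, which gives (a).

For (b), fix $P \in \cP_r$.
Each level set of $\psi$ on $P$ that lies strictly above or strictly below $\mu_P$ has at most half the weight of $P$.
Integrating the expansion bound over these level sets gives
\begin{equation} \label{eq:coarea}
\sum_{u \in P}\omega_r(u)|\psi_u - \mu_P| \leq \Phi^{-1}\sum_{uv \in H[P]} w^H_{uv}|\psi_u - \psi_v| .
\end{equation}
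Now sum over $P$.
Every cut in $H$ is at most three times the same cut in $E'$, so a second integration over level sets gives the case $k=1$.
For $k=2$, apply~\eqref{eq:coarea} to the function $(\psi - \mu_P)|\psi - \mu_P|$, which has median $0$.
By Cauchy--Schwarz we get $\sum_{u \in P}\omega_r(u)(\psi_u - \mu_P)^2 \leq 2\Phi^{-2}\sum_{uv \in H[P]} w^H_{uv}(\psi_u - \psi_v)^2$.
Sum over $P$ and use $L_H \preceq 3L_r$.
\end{proof}

We say that an edge $uv$ has \emph{type} $(D,Y)$ if $D = \max\{D(u),D(v)\}$ and $Y = \max\{Y(u),Y(v)\}$.
There are $\tO(1)$ types, and we apply Lemma~\ref{lem:parts} to each of them.
Fix a type and let $h = \min\{|V_D|,|X_Y|\}$.
From $D|V_D| \leq 4m$, $D \leq 2\Delta$ and $m \leq \Delta n$ we obtain
\begin{equation} \label{eq:h}
hD \leq 4m_Y, \qquad hm \leq nm_Y .
\end{equation}
For $f \in F$ and $u \in U$ define a vector $\alpha^f_u \in \real^R$ by
\[
\alpha^f_u(r) = \omega_r(u)\,(\phi^f_u - \mu^f_{r,P}).
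\]
Here $P$ is the part of $\cP_r$ that contains $u$, and $\mu^f_{r,P}$ is the smallest value of $\phi^f$ on $P$ that is an $\omega_r$-weighted median.
Note that $\alpha^f_u = 0$ if $d_u > D$.

\begin{lemma} \label{lem:alpha}
We have $\sum_{f \in F}\sum_{u \in U}\|\alpha^f_u\|^2 \leq \Gamma h$ for a known $\Gamma = \tO(1)$.
\end{lemma}
\begin{proof}
We first bound a single entry.
Let $\psi$ be the truncation of $\phi^f$ to the interval between $\mu^f_{r,P}$ and $\phi^f_u$, and let $\ell$ be the length of this interval.
Then $\mu^f_{r,P}$ is also a median of $\psi$ on $P$.
Lemma~\ref{lem:parts}(b) with $k=2$ and Lemma~\ref{lem:flows}(ii) give $\omega_r(u)\ell^2 \leq O(\log^2 n)\,\ell$.
Hence $|\alpha^f_u(r)| = \omega_r(u)\ell = O(\log^2 n)$.

Next we bound the sum of the absolute values.
Let $X$ be the smaller of $V_D$ and $X_Y$.
Every edge of the type has an endpoint in $X$, and $\pi_u \geq 1/(Ch)$ on $X$.
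Lemma~\ref{lem:parts}(b) with $k=1$ and Lemma~\ref{lem:flows}(i) give
\[
\sum_{f,u,r}|\alpha^f_u(r)| \leq O(R\log^2 n)\sum_{f \in F}\sum_{u \in X}q^S_f(u) \leq O(R\log^2 n)\,Ch\,\Xi .
\]
Multiplying the two bounds proves the lemma.
\end{proof}

An \emph{arc} is a triple $a = (u,v,w)$, standing for an edge of weight $w$ directed from $u$ to $v$.
For an arc of our type put $r_a = r(u,v)$ and $t_a = w/\omega_{r_a}(u)$.
By Lemma~\ref{lem:parts}(a),
\begin{equation} \label{eq:t}
\sum_{a \text{ out of } u} t_a \leq R \qquad \text{for every } u .
\end{equation}
Call an edge of the type \emph{heavy} if one of its two arcs has $t_a > 1/Y$, and \emph{light} otherwise.
By~\eqref{eq:t} there are at most $RnY$ heavy edges.
Each of them appears in the list of a node of $X_Y$, so we can find them all with $\tO(\sqrt{nYm_Y})$ queries.
We do this for every type.

\subsection{The Factorization}

Let $\cD$ be the set of all adjacency lists of simple graphs, with the known degrees and with weights in $\{1,\dots,W\}$, that satisfy the three conditions below.
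The data $y$, $\hat g$, $\hat\jmath$, $\cP_r$ and $\omega_r$ are kept fixed.
\begin{enumerate}
\item
The matrix in~\eqref{eq:pinned} is invertible, and the solution of the pinned problem has entries of absolute value at most $3$.
\item
For each type, property (a) of Lemma~\ref{lem:parts} holds, and the heavy edges and their weights are exactly those that we found.
\item
For each type, the inequality of Lemma~\ref{lem:alpha} holds.
\end{enumerate}
The set $\cD$ is finite, it is known to the algorithm, and it contains the true input.
By Lemma~\ref{lem:estimate}, Proposition~\ref{prop:pinned} follows from the next lemma.

\begin{lemma} \label{lem:factor}
On $\cD$, the family $M^c(G,G') = \sum_{f \in F}c_f\,(z_G(f) - z_{G'}(f))$ has cost $\tO(B)$.
\end{lemma}
\begin{proof}
We mark quantities that belong to $G'$ with a prime.
From~\eqref{eq:pinned} we get $A_G(z_G - z') = (L'_U - L_U)(y + z')$.
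Therefore
\[
M^c(G,G') = \phi^T(L'_U - L_U)\,\xi, \qquad \text{where } \phi = \sum_{f \in F}c_f\phi^f \text{ and } \xi = y + z' .
\]
The vector $\phi$ depends only on $G$ and $c$, and $\xi$ depends only on $G'$.
The heavy edges cancel in $L'_U - L_U$.
By subadditivity it suffices to bound the cost of the contribution of the light edges of one type $(D,Y)$.

Put $\alpha_u = \sum_f c_f\alpha^f_u$.
The signs $c_f$ are independent, so condition 3 gives
\begin{equation} \label{eq:alpha}
\Exp_c\sum_u\|\alpha_u\|^2 \leq \Gamma h .
\end{equation}
Let $\cA$ and $\cA'$ be the sets of arcs of the light edges of this type in $G$ and $G'$.
For $a = (u,v,w)$ in either set, let $\gamma_a = t_a\,\alpha_u(r_a)$.
The nodes $u$ and $v$ lie in the same part of $\cP_{r_a}$, so the medians cancel when we subtract the value of the reverse arc $\bar a$:
\[
\gamma_a - \gamma_{\bar a} = w(\phi_u - \phi_v).
\]
The contribution that we have to factor is hence
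\begin{equation} \label{eq:target}
\sum_{a \in \cA'}\gamma_a(\xi_u - \xi_v) - \sum_{a \in \cA}\gamma_a(\xi_u - \xi_v),
\end{equation}
where $u$ and $v$ always denote the first and the second node of $a$.

For $a \in \cA$, let $\tail(a)$ be the slot of $u$ that holds this edge in $G$, and let $\head(a)$ be the slot of $v$ that holds it in $G$.
For $a \in \cA'$, let $\tail'(a)$ be the slot of $u$ that holds it in $G'$.
Write $[s] = 1$ if $G_s \neq G'_s$, and $[s] = 0$ otherwise.
We claim that~\eqref{eq:target} equals $T_1 - T_2 + T_3 + T_4 - T_5$, where
\begin{align*}
T_1 &= \sum_{a \in \cA'}[\tail'(a)]\,\gamma_a(\xi_u - \xi_v), &
T_2 &= \sum_{a \in \cA}[\tail(a)]\,\gamma_a(y_u - y_v + z'_u), \\
T_3 &= \sum_{a \in \cA}[\head(a)]\,\gamma_a z'_v, &
T_4 &= \sum_{a \in \cA\cap\cA'}[\tail'(a)]\,\gamma_a z'_v, \\
T_5 &= \sum_{a \in \cA\cap\cA'}[\head(a)]\,\gamma_a z'_v .
\end{align*}
If $a$ belongs to only one of the two sets, then both slots that hold it differ between $G$ and $G'$, and $a$ contributes the same amount as in~\eqref{eq:target}.
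If $a$ belongs to both sets, then $[\tail(a)] = [\tail'(a)]$, since each of these equals $1$ exactly when $v$ changes position in the list of $u$.
The contributions of $a$ to $T_1 - T_2 + T_4$ and to $T_3 - T_5$ then both vanish.
This proves the claim.
The terms $T_4$ and $T_5$ account for edges that are merely moved within a list.

We now give left and right vectors for each term.
The symbols $\ket{a}$ are orthonormal vectors indexed by triples, and unspecified vectors are zero.
The last column bounds $\Exp_c\sum_s\|\cdot\|^2$ up to a factor $\tO(1)$.
\begin{center}
\def\arraystretch{1.35}
\begin{tabular}{|c|l|l|l|c|}
\hline
Term & Side & Vector & Placed in & Bound \\ \hline
$T_1$ & left & $\alpha_u$ & every slot of $u$ & $hD$ \\
 & right & $t_a(\xi_u - \xi_v)\chi_{r_a}$ & $\tail'(a)$, for $a \in \cA'$ & $nY$ \\ \hline
$T_2$ & left & $\gamma_a\,(y_u - y_v,\,1)$ & $\tail(a)$, for $a \in \cA$ & $hY$ \\
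 & right & $(1,\,z'_u)$ & every slot of $u$ & $m$ \\ \hline
$T_3$ & left & $\gamma_a$ & $\head(a)$, for $a \in \cA$ & $h$ \\
 & right & $z'_v$ & every slot of $v$ & $m$ \\ \hline
$T_4$ & left & $\sum_{a \in \cA \text{ out of } u}\gamma_a t_a^{-1/2}\ket{a}$ & every slot of $u$ & $hD$ \\
 & right & $z'_v\,t_a^{1/2}\ket{a}$ & $\tail'(a)$, for $a \in \cA'$ & $n$ \\ \hline
$T_5$ & left & $\gamma_a t_a^{-1/2}\ket{a}$ & $\head(a)$, for $a \in \cA$ & $h$ \\
 & right & $z'_v\sum_{a \in \cA' \text{ into } v}t_a^{1/2}\ket{a}$ & every slot of $v$ & $nD$ \\ \hline
\end{tabular}
\end{center}
Every left vector depends only on $G$ and $c$, and every right vector depends only on $G'$.

To check the bounds, recall that both endpoints of an arc of this type have at most $D$ slots, and that $|y| \leq 4Y$ and $|z'| \leq 3$ on them.
Light arcs have $t_a \leq 1/Y$.
With~\eqref{eq:t}, summing over the light arcs out of a node $u$ in either graph gives
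\[
\sum_a t_a^2Y^2 \leq RY, \qquad
\sum_a \gamma_a^2Y^2 \leq RY\|\alpha_u\|^2, \qquad
\sum_a \gamma_a^2/t_a \leq R\|\alpha_u\|^2 .
\]
Also, the sum of $t_a$ over all arcs of $\cA'$ is at most $Rn$.
Together with~\eqref{eq:alpha}, these inequalities give the last column.

For each term, the product of the two bounds is at most $hDnY + hmY$.
By~\eqref{eq:h} this is at most $5nYm_Y$.
Each term therefore has cost $\tO(\sqrt{nYm_Y})$, which is $\tO(B)$ by~\eqref{eq:budget}.
\end{proof}

\section{Matching Lower Bound: Hidden Counts} \label{sec:lower}

We first prove a lower bound for solving most of many counting problems.
We then embed these problems in a Laplacian system in two ways.

\subsection{Recovering Most of the Counts}

\begin{lemma} \label{lem:counts}
Let $1 \leq t \leq d/2$.
Consider matrices $Z \in \{0,1\}^{N\times d}$ in which row $i$ has $t + \sigma_i$ ones, with $\sigma_i \in \{0,1\}$.
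Suppose that a quantum algorithm, on every such $Z$, guesses at least $9N/10$ of the bits $\sigma_i$ correctly with probability at least $2/3$.
Then it makes $\Omega(N\sqrt{td})$ queries to $Z$.
\end{lemma}
\begin{proof}
Let $\nu$ be the distribution in which the rows are independent, each $\sigma_i$ is uniform, and each row is uniform given $\sigma_i$.
Choose $i$ uniformly, draw $Z$ from $\nu$ conditioned on $\sigma_i = 0$, and obtain $Z'$ by flipping a uniformly random zero $(i,j)$ in row $i$.
Given $i$, the matrix $Z'$ is distributed as $\nu$ conditioned on $\sigma_i = 1$.
Let $\ket{\psi_Z}$ be the state of the algorithm on input $Z$, with all measurements deferred.
We follow the quantity $\Exp|\braket{\psi_Z|\psi_{Z'}}|$, which is initially $1$.

Under $\nu$, the guess for a uniformly random row is wrong with probability at most $\frac13 + \frac23\cdot\frac1{10} = \frac25$.
The final states on $Z$ and $Z'$ therefore have expected trace distance at least $1/5$.
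By concavity, their expected overlap is at most $\sqrt{24/25}$.

Let $P_Z(i,j)$ be the squared amplitude with which a given query addresses entry $(i,j)$ on input $Z$.
This query changes the overlap by at most $2\sqrt{P_Z(i,j)P_{Z'}(i,j)}$.
Any value of the triple $(Z,i,j)$ has probability at most $2\nu(Z)/(N(d-t))$, so $\Exp P_Z(i,j) \leq 2/(N(d-t))$.
In the same way, $\Exp P_{Z'}(i,j) \leq 2/(N(t+1))$.
By Cauchy--Schwarz, one query changes the expected overlap by at most $4/(N\sqrt{(d-t)(t+1)})$.
\end{proof}

\subsection{Embedding the Counts in the Weights}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d = \lfloor m/(8n)\rfloor \geq 2$ and $k = \lfloor\Delta/8\rfloor \geq d$.
Take $\lfloor n/(4k)\rfloor$ disjoint complete bipartite graphs, each with $k$ leaves on one side and $d$ centers on the other.
Let $N$ and $h$ be the total numbers of leaves and centers.
Then $n/8 \leq N \leq n/4$, $h \leq N$, and $N/h = k/d = \Theta(\Delta n/m)$.
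Set
\[
t = \min\bigg\{\Big\lfloor\frac d2\Big\rfloor,\ \Big\lfloor\frac{(N/h)^{1/p}}{1000\,\delta}\Big\rfloor\bigg\} \geq 1 .
\]
Given $Z$ as in Lemma~\ref{lem:counts}, the edge from leaf $i$ to its $j$-th center gets weight $t + dZ_{ij}$.
We also connect all centers by a path with unit weights.
Call the resulting graph $G_0$.
The graph $G$ consists of two copies of $G_0$, where each center is joined to its twin by an edge of weight $\Lambda = n^3$.
It is connected, and it has at most $n$ nodes, at most $2Nd + 3h \leq m$ edges, and degree at most $k + 3 \leq \Delta$.
Its edge set does not depend on $Z$, and a query to $G$ takes $O(1)$ queries to $Z$.

On the first copy, let $b$ equal $2\Lambda$ at the centers and $-2td$ at the leaves.
On the second copy, let $b$ have the opposite signs.
By symmetry, $x = L^+b$ also changes sign between the copies.
On the first copy it solves $Ax = b$, where $A = L_{G_0} + \diag(g)$, and $g$ equals $2\Lambda$ at the centers and $0$ at the leaves.

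Let $x^\circ$ equal $1$ at the centers and $\sigma_i/(2t+1)$ at leaf $i$.
Leaf $i$ has weighted degree $d(2t + \sigma_i)$, so $Ax^\circ - b$ vanishes at the leaves.
At a center $v$ it equals $\sum_i w_{iv}(1 - x_i^\circ) \in [0,2dN]$.
By Fact~\ref{fact:max}, we have entrywise
\[
0 \leq x^\circ - x \leq \frac{dN}{\Lambda} \leq \frac{1}{24t}.
\]
So $x_i \leq 0$ if $\sigma_i = 0$, and $x_i \geq 7/(24t)$ if $\sigma_i = 1$.
Moreover, $|x| \leq 1$ at the centers and $|x| \leq 1/(2t)$ at the leaves.
By our choice of $t$,
\[
\delta\|x\|_p \leq 2\delta h^{1/p} + \frac{\delta N^{1/p}}{t} \leq \frac{3N^{1/p}}{1000\,t}.
\]

Given a correct output $\tilde x$, we guess $\sigma_i = 1$ if and only if $\tilde x_i > 1/(6t)$.
A wrong guess requires $|\tilde x_i - x_i| \geq 1/(8t)$.
For $p = \infty$ this cannot happen.
For finite $p$, the fraction of wrong guesses is at most $0.024^p < 1/10$.
Lemma~\ref{lem:counts} now gives the lower bound $\Omega(N\sqrt{td}) = \Omega(Q)$.
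\end{proof}

\subsection{An Unweighted Family}

\begin{proof}[Proof of Theorem~\ref{thm:unweighted}]
Let $d \geq 3$ be odd, $t = (d-1)/2$ and $N = d^3$.
Given $Z$ as in Lemma~\ref{lem:counts}, let $M_{ij} = 2Z_{ij} - 1$.
The vector $M\one$ has entries $2\sigma_i - 1 \in \{\pm1\}$.

The graph has centers $v_j,v'_j$ for $j \leq d$, leaves $u_i,u'_i$ for $i \leq N$, and $9N$ \emph{neutral} nodes that are adjacent to all $2d$ centers.
If $M_{ij} = 1$ we add the edges $u_iv_j$ and $u'_iv'_j$, and otherwise we add $u_iv'_j$ and $u'_iv_j$.
Thus $n = 11d^3 + 2d$ and $m = 20d^4$.
The degrees do not depend on $Z$.
The $j$-th neighbor of $u_i$ or $u_i'$, and the $i$-th neighbor of $v_j$ or $v_j'$, are determined by $Z_{ij}$.

Let $b$ equal $10N$ at each $v_j$, $-10N$ at each $v'_j$, and $0$ elsewhere.
By symmetry, $x$ vanishes at the neutral nodes and changes sign between primed and unprimed nodes.
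Write $x_C$ and $x_U$ for its values at the $v_j$ and at the $u_i$.
The system reads
\[
d\,x_U = Mx_C, \qquad x_C = \one + \frac{M^Tx_U}{10N}.
\]
It follows that $\|d\,x_U - M\one\|_\infty \leq \|d\,x_U\|_\infty/10$, and hence $\|d\,x_U - M\one\|_\infty \leq 1/9$.
So the potential of $u_i$ has sign $2\sigma_i - 1$ and absolute value between $8/(9d)$ and $10/(9d)$.
We also get $\|x_C\|_\infty \leq 10/9$, and therefore
\[
\|x\|_2^2 \leq 2\Big(\frac{10}{9}\Big)^2\Big(d + \frac{N}{d^2}\Big) = \frac{400}{81}\,d .
\]
An output with relative error $1/10$ has squared error at most $4d/81$.
Each $u_i$ with the wrong sign contributes at least $64/(81d^2)$ to this, so there are at most $N/16$ of them.
By Lemma~\ref{lem:counts}, the algorithm makes $\Omega(Nd) = \Omega(m)$ queries.

It remains to bound $\kappa$.
The maximum degree is $10N$, so the largest eigenvalue is at most $20N$.
For the smallest nonzero eigenvalue, take any vector $\psi$ and shift it by a constant so that it sums to zero on the centers.
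Let $\Sigma_C$, $\Sigma_U$ and $\Sigma_0$ be its sums of squares over all centers, all leaves and all neutral nodes.
The edges at the neutral nodes have energy exactly $2d\,\Sigma_0 + 9N\,\Sigma_C$.
Since $(\psi_u - \psi_v)^2 \geq \psi_u^2/2 - \psi_v^2$, the edges at the leaves have energy at least $(d/2)\Sigma_U - N\Sigma_C$.
Hence $\psi^TL\psi \geq (d/2)\|\psi\|_2^2$, and the smallest nonzero eigenvalue is at least $d/2$.
This gives $\kappa \leq 40d^2 = O(n^{2/3})$.
Finally, for $a \geq 0$ we have $\sqrt{mn}\,\kappa^a = O(d^{7/2 + 2a})$, which is polynomially smaller than $m$ unless $a \geq 1/4$.
\end{proof}

\end{document}
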